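# Exact Working Matrices for Closed-Form Preconditioned Projections: A Polyhedral Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yang obtain a closed-form projected gradient step on a polyhedron by discarding constraints until the remaining rows, called the working matrix, are independent, and by building the preconditioner from these rows. The formula is exact only if its output satisfies the discarded constraints. Since the metric changes with the selection, it is not clear that any selection works. We determine when one does. At a given point, however degenerate, an exact working matrix exists for all sufficiently short steps. A step threshold independent of the point exists for every diagonal scaling if and only if the polyhedron is simple. No threshold is needed for any scaling if and only if the polyhedron is affinely a product of simplices and half-lines. On non-simple polyhedra with a totally unimodular description, even an adaptive choice among bounded preconditioners fails. Deciding whether an exact working matrix exists is strongly NP-complete. For total variation on a connected graph, the analogous formula is always available only on trees.

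## 1 Introduction

Many problems in learning, imaging and network optimization have the form
$$
\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\mathbb R^n: l\preceq Ax\preceq u\},
$$
where $f$ is differentiable and $A\in\mathbb R^{m\times n}$. A projected gradient step for such a problem is in general a quadratic program.

Chen and Yang [4] avoid this cost by choosing a preconditioner $P$ for which $AP^{-1}A^\top$ is diagonal, so that the projection becomes componentwise clipping. This requires independent rows. Otherwise they keep an independent subset, the *working matrix*, and build $P$ from it [4, Section 4.3]. They apply this to the simplex and the capped simplex, but do not examine whether a suitable subset exists.

Two sufficient conditions are classical. Bertsekas [1] uses the same change of variables in his projected Newton method, assuming that the active rows are independent and shortening the step until the omitted constraints hold. On a product of simplices, one can eliminate in each factor a coordinate with the smallest partial derivative, and then no shortening is needed. This rule comes from optimal routing [2, 7].

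Degenerate points have been studied for the reduced gradient method [13] and the simplex method. Dembo and Klincewicz [6] choose the basis so that moving the superbasic variables preserves feasibility. Kukharenko and Sanità [9] bound the number of pivots needed to find one feasible improving edge. The clipping formula asks for more, since it moves along all improving edges at once.

For a *fixed* metric, the projection is always determined by an independent set of constraints. Here, however, selecting that set changes the metric, and with it the projection. This leads to the following question.

> *On which polyhedra is there always a working matrix whose closed-form step is the true projection in its own metric, and how hard is it to find?*

Our answers are as follows.

- **Existence has three levels.** Every polyhedron admits an exact working matrix for short steps (Theorem 1). The admissible step length is uniform over the polyhedron, for every scaling, exactly for simple polyhedra (Theorem 2). All steps are admissible exactly for products of simplices and half-lines (Theorem 3). Thus the geometry behind the two classical conditions is also necessary, whatever redundant constraints are added.
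- **Adaptive scaling does not help in the unimodular case.** On non-simple polyhedra with such a description, exactness is incompatible with the upper bound on the preconditioner assumed in [4] (Theorem 4).
- **Selection is hard.** Deciding whether an exact working matrix exists is strongly NP-complete (Theorem 5), although projection in any fixed metric is a convex quadratic program.

To our knowledge these results are new, apart from the sufficiency parts of Theorems 2 and 3, which are essentially in [1] and [2, 7]. The convergence theorems of [4] concern the true projection and are not affected.

Section 2 fixes the notation. Sections 3, 4 and 5 treat existence, bounded preconditioners and complexity. Section 6 applies the results to the capped simplex and extends them to total variation, and Section 7 concludes.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, denote the unit simplex in $\mathbb R^k$ by $\Delta_k$, and identify a vector with the linear form it defines. The order $\preceq$ is componentwise for vectors and semidefinite for matrices. We put
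$$
\mathtt{clip}(t,a,b)=\min\{b,\max\{a,t\}\},\qquad \mathtt{soft}(t,\gamma)=\operatorname{sign}(t)(|t|-\gamma)_+ .
$$
The rows of $A$ are $a_i^\top$. Bounds may be infinite, and a row with no finite bound is *free*. Redundant, repeated and free rows are allowed.

**Assumption 1.** The polyhedron $\Omega$ has a vertex, and $l\prec Ax\prec u$ for some $x$.

This is assumed throughout. A *slack* of a facet is a nonzero affine function that vanishes on the facet and is nonnegative on $\Omega$. The polyhedron is *simple* if each vertex lies on exactly $n$ facets.

A *basis* is a set $B\subseteq[m]$ such that the working matrix $A_B$ is square and invertible. Given *weights* $\gamma\in\mathbb R^m_{++}$, let
$$
P_B=A_B^\top\operatorname{diag}(\gamma_B)^{-1}A_B .
$$
For $x\in\Omega$ and a gradient $c\in\mathbb R^n$, let $x^B$ minimize $c^\top(z-x)+\frac12\|z-x\|_{P_B}^2$ subject to the constraints in $B$ only. This problem is separable in $A_Bz$, so
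$$
a_i^\top x^B=\mathtt{clip}\big(a_i^\top x-\gamma_iy_i,\ l_i,\ u_i\big)\quad(i\in B),\qquad\text{where } c=\sum_{i\in B}y_ia_i. \tag{1}
$$
This is the step of [4, Section 4.3] in primal form. We call the $y_i$ the *multipliers* of $B$. Scaling $c$ or $\gamma$ by a positive number has the same effect, namely a change of stepsize.

**Definition 1.** A basis $B$ is *exact* at $(x,c,\gamma)$ if $x^B\in\Omega$. Equivalently, $x^B$ is the projection of $x-P_B^{-1}c$ onto $\Omega$ in the norm $\|\cdot\|_{P_B}$.

Since (1) is continuous, the data $(x,c,\gamma)$ with no exact basis form a relatively open set. Every counterexample below therefore survives small perturbations of the data.

**Remark 1.** Two further features of [4] fit this setting.

- Independent equality constraints belong to every working matrix. Restricting to the affine space they define leaves (1) unchanged for the other rows, and Assumption 1 is then read on that space.
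- A working matrix with fewer than $n$ rows is completed by unconstrained coordinates. Once a completion is fixed for each independent set, the completing rows can be appended to $A$ as free rows.

We call a row $i\in B$ *saturated* if $y_i>0$ implies $a_i^\top x^B=l_i$ and $y_i<0$ implies $a_i^\top x^B=u_i$. A saturated row satisfies
$$
y_i\,a_i^\top(z-x^B)\ge0\qquad\text{for all }z\in\Omega. \tag{2}
$$
The following lemma does not use Assumption 1.

**Lemma 1.** *Let $x\in\Omega$ and let $B$ be a basis.*

*(i) Multiplying $a_i$ and $[l_i,u_i]$ by $\lambda\ne0$, and $\gamma_i$ by $\lambda^2$, does not change $x^B$.*

*(ii) $\|x^B-x\|\le\|A_B^{-1}\|^2\|\gamma\|_\infty\|c\|$.*

*(iii) Let $c\neq0$ be bounded below on $\Omega$, and let $\nu$ be the smallest modulus of a nonzero multiplier of any basis. If $B$ is exact, then every row $i\in B$ with*
$$
\gamma_i\nu^2>c^\top x-\min_{z\in\Omega}c^\top z
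$$
*is saturated.*

*Proof.* Part (i) follows from (1), as $y_i$ becomes $y_i/\lambda$. Since $a_i^\top x\in[l_i,u_i]$, the number $a_i^\top(x-x^B)$ lies between $0$ and $\gamma_iy_i$. This gives (ii), and shows that every term of
$$
c^\top(x-x^B)=\sum_{i\in B}y_i\,a_i^\top(x-x^B)
$$
is nonnegative. An unsaturated row is not clipped, so its term is $\gamma_iy_i^2\ge\gamma_i\nu^2$. This proves (iii). ∎

By (i), a statement about all weights is also a statement about scalar stepsizes under all normalizations of the rows.

## 3 Existence of exact working matrices

### 3.1 Short steps

We first show that degeneracy is no obstruction at a single point.

**Theorem 1.** *For every $x\in\Omega$ and $c\in\mathbb R^n$ there is a basis that is exact at $(x,c,\gamma)$ whenever $\|\gamma\|_\infty$ is sufficiently small.*

*Proof.* Let $I$ be the set of rows active at $x$, with signs chosen so that the lower bounds are the active ones. Let $r=\operatorname{rank}A_I$. Choose $R\subseteq[m]\setminus I$ of size $n-r$ such that $A_{I\cup R}$ has rank $n$, and put $V=\ker A_R$. The polyhedron
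$$
Q=\{v\in V: a_i^\top v\ge-\varepsilon_i,\ i\in I\},\qquad \varepsilon\succ0,
$$
is nonempty and contains no line. For generic $\varepsilon$, exactly $r$ inequalities are tight at each vertex. Let $q$ minimize $c$ among the vertices of $Q$, even if $c$ is unbounded below on $Q$. Let $T$ be the tight set of $q$. Then $B=T\cup R$ is a basis.

Let $d_i$, $i\in B$, be the columns of $A_B^{-1}$, so that $y_i=c^\top d_i$. For $i\in R$ we have $A_Td_i=0$. The rows in $T$ span those in $I$, so $A_Id_i=0$. For $i\in T$, the vector $d_i$ is the direction of an edge of $Q$ at $q$. If $y_i<0$, this edge cannot end at a vertex, by the choice of $q$. It is therefore a ray, and $A_Id_i\succeq0$.

Write $x^B-x=\sum_{i\in B}t_id_i$. For $i\in T$, formula (1) gives $t_i\ge0$, and $t_i=0$ unless $y_i<0$. Hence $A_I(x^B-x)\succeq0$ for every $\gamma$. The bounds inactive at $x$ hold for small $\gamma$ by Lemma 1(ii). ∎

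**Remark 2.** The perturbation is the classical one of Charnes [5], and the choice of $R$ follows the maximal bases of [6]. Taking the best vertex of $Q$ makes *all* improving edges feasible simultaneously. The proof only needs $q$ to have no better adjacent vertex, so $B$ can be found by the simplex method on $Q$, skipping unbounded edges.

### 3.2 Uniformly short steps

Convergence analysis usually needs stepsizes that stay bounded away from zero as $x$ varies.

**Theorem 2.** *The following statements are equivalent.*

*(i) $\Omega$ is simple.*

*(ii) For every $\gamma$ there is $\rho>0$ such that an exact basis exists at $(x,c,\gamma)$ whenever $x\in\Omega$ and $\|c\|\le\rho$.*

*(iii) There are $\rho>0$ and bases $B(x)$, $x\in\Omega$, such that $B(x)$ is exact at $(x,c,\gamma)$ whenever $\|\gamma\|_\infty\|c\|\le\rho$.*

*Proof.* Clearly (iii) implies (ii).

**(i) implies (iii).** Fix a slack $\sigma_j$ for each facet. If the facets in a set $J$ have no common point, then $\min_\Omega\max_{j\in J}\sigma_j>0$, because this linear program attains its minimum. Hence there is $\eta>0$ such that, for each $x\in\Omega$, the facets with $\sigma_j(x)<\eta$ have a common point. They then share a vertex, so their normals are independent.

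Form $B(x)$ by scanning the facets in order of increasing slack, keeping a defining row whenever it is independent of the rows already kept. All facets with $\sigma_j(x)<\eta$ are kept. By Lemma 1(ii), the others are not violated when $\rho$ is small.

**(ii) implies (i).** Suppose that $\Omega$ is not simple. We construct a counterexample on a tangent cone and then scale it down.

*Step 1: the cone.* Call a nonempty face *regular* if the number of facets containing it equals its codimension. Let $G$ be an irregular face of maximal dimension, and place the origin in its relative interior. Let $F\supset G$ be a face with $\dim F=\dim G+1$. Then $F$ is regular, say of codimension $k$.

Let $\zeta=(\zeta_1,\dots,\zeta_k)$ be slacks of the facets containing $F$. Let $\tau$ be a linear form that vanishes on $G$ and is positive on $F\setminus G$. These $k+1$ forms are a basis of the linear forms vanishing on $G$.

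A row active at $0$ vanishes on $G$, and after a sign change it is nonnegative on $\Omega$. Restricting it to $F$ shows that its coefficient of $\tau$ is nonnegative. By Lemma 1(i), we may thus assume that each active constraint has one of the forms
$$
\text{(a)}\ \ \alpha_j^\top\zeta\ge0\ \text{ with }\alpha_j\in\Delta_k,\qquad\qquad\text{(b)}\ \ \tau-\beta_j^\top\zeta\ge0 .
$$
Here $\alpha_j\succeq0$ because $\Omega$ coincides with $\{\zeta\succeq0\}$ near a relative interior point of $F$.

Replace every bound that is inactive at $0$ by an infinite one. The same rows now describe the cone
$$
K=\{\zeta\succeq0,\ \tau\ge h(\zeta)\}\supseteq\Omega,\qquad h(\zeta)=\max_j\beta_j^\top\zeta .
$$
Since $G$ is irregular, $K$ has more than $k+1$ facets, so $h$ is not linear on $\mathbb R^k_+$. Being piecewise linear, $h$ is then nondifferentiable at some $\zeta^*\succ0$. Choose $\bar\beta\in\partial h(\zeta^*)$ different from every $\beta_j$. Then $\bar\beta$ is a convex combination of the $\beta_j$, and
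$$
h(\zeta)\ge\bar\beta^\top\zeta\ \text{ for all }\zeta,\qquad h(\zeta^*)=\bar\beta^\top\zeta^*. \tag{3}
$$

*Step 2: the data.* Call a row *stiff* if it has type (a) and $\alpha_j$ is a coordinate vector. Let $\theta\in[0,1)$ bound all entries of the remaining $\alpha_j$. Put $b=\max_j\|\beta_j\|_\infty$, and choose $\delta>0$ with $2b\delta<\min_i\zeta_i^*$. Choose $w_k,w_{k-1},\dots,w_1$ successively so that
$$
(1-\theta)(w_i-b)>\sum_{i'>i}(w_{i'}+b),\qquad i\in[k]. \tag{4}
$$
In particular $w_i>b$. Let $c$ be the form $\tau+w^\top\zeta$, which is nonnegative on $K$. Take $x\in K$ with
$$
\zeta(x)=\zeta^*+\delta(w+\bar\beta).
$$
Give the stiff rows weight $\delta$. Give all other rows weights so large that Lemma 1(iii) applies to them on $K$.

*Step 3: an exact basis contains every $\zeta_i$.* Suppose that $B$ is exact for $K$. Its nonstiff rows are saturated. Thus its free rows have zero multipliers. Its other nonstiff rows have nonnegative multipliers, and they vanish at $x^B$ when the multiplier is positive.

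Comparing coefficients of $\tau$ in $c=\sum y_ja_j$ shows that the multipliers of type (b) sum to $1$. Let $\beta$ be the corresponding convex combination of the $\beta_j$. Comparing coefficients of $\zeta$ gives
$$
w+\beta=\mu+\pi,
$$
where $\mu$ and $\pi$ are the sums of $y_j\alpha_j$ over the stiff and the nonstiff rows of type (a) in $B$, respectively. We have
$$
\pi\succeq0,\qquad \pi^\top\zeta(x^B)=0,\qquad \pi_i\le\theta\sum_{i'}\pi_{i'} .
$$

Let $S$ be the set of $i$ for which $B$ contains a stiff row equal to $\zeta_i$. Such a row is unique, and its multiplier is $\mu_i\le w_i+\beta_i$. For $i\in S$, formula (1) therefore gives
$$
\zeta_i(x^B)\ge\zeta_i(x)-\delta\mu_i\ge\zeta_i^*+\delta(\bar\beta_i-\beta_i)>0 .
$$
As $\zeta(x^B)\succeq0$, it follows that $\pi_i=0$ for $i\in S$. For $i\notin S$ we have $\pi_i=w_i+\beta_i$. If $i$ were the smallest index outside $S$, then
$$
(1-\theta)(w_i-b)\le(1-\theta)\pi_i\le\sum_{i'>i}\pi_{i'}\le\sum_{i'>i}(w_{i'}+b),
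$$
contrary to (4). Hence $S=[k]$.

*Step 4: the contradiction.* By independence, $B$ contains no further row of type (a) and exactly one row $j$ of type (b). Therefore
$$
\zeta(x^B)=\zeta^*+\delta(\bar\beta-\beta_j),\qquad \tau(x^B)=\beta_j^\top\zeta(x^B).
$$
By (3),
$$
h(\zeta(x^B))-\tau(x^B)\ge(\bar\beta-\beta_j)^\top\zeta(x^B)=\big(h(\zeta^*)-\beta_j^\top\zeta^*\big)+\delta\|\bar\beta-\beta_j\|^2>0 .
$$
This contradicts $x^B\in K$. So no basis is exact for $K$.

Finally, consider the data $(\epsilon x,\epsilon c,\gamma)$. For all small $\epsilon>0$ we have $\epsilon x\in\Omega$, and the bounds removed in Step 1 do not affect (1). The step of each basis $B$ for $\Omega$ is then $\epsilon x^B\notin K$. Hence (ii) fails. ∎

### 3.3 Arbitrary steps

We can now identify the polyhedra on which the closed form is always available.

**Theorem 3.** *The following statements are equivalent.*

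*(i) $\Omega$ is affinely isomorphic to a product of simplices and half-lines.*

*(ii) An exact basis exists at every $(x,c,\gamma)$.*

*(iii) For every $c$ there is one basis that is exact for all $x$ and $\gamma$.*

*Proof.* Clearly (iii) implies (ii).

**(i) implies (iii).** For each half-line factor, keep a row defining its facet. On a simplex factor with barycentric coordinates $\xi_0,\dots,\xi_d$, write the objective as $\sum c_i\xi_i$, numbered so that $c_0$ is smallest. Keep rows defining $\xi_1,\dots,\xi_d\ge0$. After normalization their multipliers are $c_i-c_0\ge0$. Hence $\xi_1,\dots,\xi_d$ stay nonnegative and do not increase, so $\xi_0$ does not decrease.

**(ii) implies (i).** By Theorem 2, $\Omega$ is simple. We claim that every facet slack $\sigma$ and every vertex $p$ satisfy
$$
\sigma(p)=0\qquad\text{or}\qquad\sigma(p)=\sup_\Omega\sigma. \tag{5}
$$
Suppose instead that $0<\sigma(p)<\sigma(x)$ for some $x\in\Omega$. Let $a=\nabla\sigma$. Call a row *stiff* if one of its bounds defines this facet, and normalize such rows so that $a_i^\top z-l_i=\sigma(z)$.

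The forms minimized over $\Omega$ at $p$ make up a cone with nonempty interior. Take $c^0$ in that interior and put $c=c^0+wa$. We choose $w>0$ so large that, for every basis, each nonzero entry of $A_B^{-\top}a$ has the same sign as the corresponding entry of $A_B^{-\top}c$. The form $c$ is nonzero and bounded below on $\Omega$.

Choose $w'>0$ near $w$ such that $c-w'a$ is still minimized at $p$ and $w'$ is not a multiplier of any basis. Give the stiff rows weight
$$
\delta=\frac{\sigma(x)-\sigma(p)}{w'},
$$
and give the other rows weights so large that Lemma 1(iii) applies. Let $B$ be an exact basis.

Assume first that $B$ has no stiff row, and write $a=\sum_{i\in B}\alpha_ia_i$. By (2) and the choice of $w$, every term of
$$
\sigma(z)-\sigma(x^B)=\sum_{i\in B}\alpha_i\,a_i^\top(z-x^B)
$$
is nonnegative on $\Omega$. On the facet the left side is at most $0$, so all terms vanish there. A row with $\alpha_i\neq0$ is thus at its bound on the whole facet. It is therefore stiff, a contradiction.

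Hence $B$ has exactly one stiff row, with multiplier $y\ne w'$. By (2), $x^B$ minimizes $c-ya$ over $\Omega$. By (1), $\sigma(x^B)$ is obtained by clipping $\sigma(p)+\delta(w'-y)$ to an interval containing $[0,\sigma(x)]$. So $\sigma(x^B)-\sigma(p)$ has the same sign as $w'-y$, and
$$
(c-ya)^\top(x^B-p)=(c-w'a)^\top(x^B-p)+(w'-y)\big(\sigma(x^B)-\sigma(p)\big)>0 .
$$
This contradicts the minimality of $x^B$ and proves (5).

Now take a vertex as the origin and the slacks of its $n$ facets as coordinates $z_1,\dots,z_n$. The edges at the origin lie along the axes. Scale the coordinates so that the bounded edges end at the coordinate vectors $e_i$, $i\in E$.

Any other facet has a slack $\sigma=1-\sum\alpha_iz_i$. By (5), $0\le\sigma\le1$ on $\Omega$, and $\sigma\in\{0,1\}$ at the vertices. Thus $\alpha_i=0$ for $i\notin E$ and $\alpha_i\in\{0,1\}$ for $i\in E$. The facet inequality therefore reads $\sum_{i\in J}z_i\le1$ for some $J\subseteq E$.

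Each vertex $e_i$ lies on $n-1$ coordinate facets, and hence on exactly one other facet. The sets $J$ therefore partition $E$, which proves (i). ∎

**Remark 3.** For polytopes, the passage from simplicity and (5) to (i) also follows from the theorem of Kaibel and Wolff [8] that every simple polytope with vertices in $\{0,1\}^n$ is a product of simplices. Combinatorial and metric characterizations of such products are collected in [15].

## 4 Bounded preconditioners

The counterexamples above prescribe the weights. An algorithm could instead choose $B$ and $\gamma$ together, subject to the condition $P_B\preceq c_4I$ of [4, Algorithm 1]. For unimodular descriptions this freedom does not suffice.

**Theorem 4.** *Let $p$ be a vertex lying on more than $n$ facets. Suppose that $|\det A_B|$ is the same for all bases consisting of rows active at $p$. Then there is $c$, minimized over $\Omega$ only at $p$, with the following property. For every $c_4>0$ and almost every $x\in\Omega$ sufficiently close to $p$, no choice of $B$ and $\gamma$ with $P_B\preceq c_4I$ is exact.*

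*Proof.* Choose signs so that the bounds active at $p$ are lower bounds. Let $C$ be the cone generated by the active rows. It has one extreme ray for each facet through $p$. By Cramer's rule, all bases of active rows generate the same lattice $\Lambda$.

Let $x^0$ satisfy all bounds strictly, and put $\ell(c)=c^\top(x^0-p)$. Since $\ell$ is positive on the active rows, it attains its minimum over $\Lambda\cap\operatorname{int}C$ at some $c$. As $c\in\operatorname{int}C$, its only minimizer over $\Omega$ is $p$.

We claim that no basis $B$ of active rows has all multipliers positive. Suppose that one does. Its multipliers are then positive integers. The cone $C_B$ generated by its $n$ rows is a closed proper subset of $C$, so some point of $\operatorname{int}C$ lies outside $C_B$. The segment from $c$ to that point meets the boundary of $C_B$ at a point
$$
c'=\sum_{j\in B\setminus\{i\}}\lambda_ja_j\in\operatorname{int}C,\qquad \lambda_j\ge0,
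$$
for some $i\in B$. Put $\tilde c=\sum_{j\in B\setminus\{i\}}a_j$. Then $\tilde c-\epsilon c'\in C$ for small $\epsilon>0$, so $\tilde c\in\Lambda\cap\operatorname{int}C$. But $\ell(\tilde c)<\ell(c)$, a contradiction.

Now let $B$ be any exact basis with $P_B\preceq c_4I$. For $i\in B$,
$$
\gamma_i=a_i^\top P_B^{-1}a_i\ge\|a_i\|^2/c_4 .
$$
If $x$ is close enough to $p$, independently of $B$ and $\gamma$, Lemma 1(iii) shows that all rows of $B$ are saturated. By (2), $x^B$ minimizes $c$, so $x^B=p$.

Every row with a nonzero multiplier is therefore active at $p$ and has a positive multiplier. By the claim, $y_i=0$ for some $i\in B$. Then (1) gives $a_i^\top x=a_i^\top p$, which confines $x$ to finitely many hyperplanes. ∎

Combining Theorems 3 and 4 with the theorem of [8] stated in Remark 3 gives a dichotomy.

**Corollary 1.** *Let $A$ be totally unimodular, and let $\Omega$ be a polytope with vertices in $\{0,1\}^n$. Either $\Omega$ is a product of simplices and an exact basis always exists, or the conclusion of Theorem 4 holds at some vertex.*

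## 5 Complexity of selecting a working matrix

Checking a given basis only requires evaluating (1). Finding an exact one is much harder.

**Theorem 5.** *Given rational $A,l,u,x,c,\gamma$, deciding whether an exact basis exists is strongly NP-complete. This holds even if $\Omega$ is a polytope, $x$ is a nondegenerate vertex, and $A$ has entries in $\{0,\pm1\}$ with at most four nonzeros per row.*

*Proof.* An exact basis is a certificate, so the problem is in NP. Take a 3SAT formula with $N$ variables and $M\ge1$ clauses, each on three distinct variables. Let $C^+$ and $C^-$ index the unnegated and negated variables of a clause $C$. Introduce coordinates $p_i,q_i$ for $i\in[N]$ and one further coordinate $w$, and put
$$
\lambda_C=\sum_{i\in C^+}p_i+\sum_{i\in C^-}q_i .
$$
The rows and weights are as follows.

| Rows | Weight |
|---|---|
| $p_i\ge0,\quad q_i\ge0,\quad p_i+q_i\le2$ (the $i$th triangle) | $1$ |
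| $0\le w\le5$ | $10$ |
| $\lambda_C-w\le2+\lvert C^+\rvert$ | $200M$ |

Let $x=0$, which is a nondegenerate vertex, and let $-c$ be the form
$$
\sum_{i=1}^N(3p_i+2q_i)+\frac w{20}.
$$
Note that $0\le\lambda_C\le6$ on $\Omega$. For a basis $B$, put $\eta=-y$, extended by zero outside $B$. By (1), a row $j\in B$ takes the value $\mathtt{clip}(\gamma_j\eta_j,l_j,u_j)$ at $x^B$.

Let $B$ be exact. Clause rows are at least $-5$ on $\Omega$, so $\eta_C\ge-1/(40M)$ for every $C$. The coefficient of $w$ gives
$$
\eta_w=\frac1{20}+\sum_C\eta_C\ge\frac1{40}. \tag{6}
$$
Hence the row of $w$ belongs to $B$.

Suppose that $B$ also contains a clause row. Since $|B|=2N+1$, some triangle $i$ has at most one row in $B$. Comparing coefficients of $(p_i,q_i)$ gives
$$
(3,2)=tv+\sum_C\eta_Cv_C,
$$
with $t\in\mathbb R$, $v\in\{(1,0),(0,1),(1,1)\}$ and $v_C\in\{(0,0),(1,0),(0,1)\}$. Take the inner product with whichever of $(0,1)$, $(1,0)$, $(1,-1)$ is orthogonal to $v$. This yields $\sum_C|\eta_C|\ge1$.

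The positive $\eta_C$ therefore sum to at least $39/40$. By (6), $\eta_w\ge1$, so $w=5$ at $x^B$. Moreover $200M\eta_C\ge195$ for some clause, whose row is then at its upper bound. This gives $\lambda_C\ge7$, which is impossible.

Thus every exact basis consists of the row of $w$ and two rows from each triangle. For any basis of this form, $w=1/2$ at $x^B$, and the triangles behave as follows.

| Rows kept | $\eta$ | $(p_i,q_i)$ at $x^B$ | Meaning |
|---|---|---|---|
| $p_i,\ q_i$ | $(3,2)$ | $(3,2)$ | infeasible |
| $p_i,\ p_i+q_i$ | $(1,2)$ | $(1,1)$ | true |
| $q_i,\ p_i+q_i$ | $(-1,3)$ | $(2,0)$ | false |

When only the last two choices are used, $\lambda_C$ equals $|C^+|$ plus the number of false literals in $C$. The clause row holds if and only if that number is at most two. Exact bases therefore correspond bijectively to satisfying assignments. All numbers in the construction are polynomially bounded. ∎

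## 6 Application

### 6.1 Capped simplex constrained problems

The simplex is covered by Theorem 3. The capped simplex
$$
\Omega_s=\{x\in[0,1]^n:\mathbf 1^\top x\le s\},\qquad s>0,
$$
is treated in the same way in [4, Section 4.3.2], but it exhibits all three levels.

**Corollary 2.** *(i) If $s\le1$ or $s\ge n$, an exact basis always exists.*

*(ii) If $1<s<n$ is not an integer, an exact basis exists for uniformly short steps, but not for all data.*

*(iii) If $1<s<n$ is an integer, the conclusion of Theorem 4 holds at every vertex with $\mathbf 1^\top x=s$.*

*Proof.* In case (i), $\Omega_s$ is a simplex or a cube.

In case (ii), each vertex either lies in $\{0,1\}^n$ with sum less than $s$, or has sum $s$ and exactly one fractional coordinate. So $\Omega_s$ is simple. The slack $x_1$ has maximum $1$ and takes the value $s-\lfloor s\rfloor$ at a vertex, which violates (5).

In case (iii), all $2n+1$ inequalities define facets, and a vertex with sum $s$ lies on $n+1$ of them. The matrix formed by $I$ and $\mathbf 1^\top$ is totally unimodular. ∎

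**Example 1.** Let $n=3$ and $|s-2|<\epsilon<1$. Take $x=(1-\epsilon,1-\epsilon,\epsilon)$, $c=(-1,-1,0)$, and any weights $\gamma_i\ge2\epsilon$. The four working matrices give the following points, none of which is feasible.

| Row omitted | $x^B$ |
|---|---|
| $x_1$ | $(s-1+\epsilon,\ 1-\epsilon,\ 0)$ |
| $x_2$ | $(1-\epsilon,\ s-1+\epsilon,\ 0)$ |
| $x_3$ | $(1,\ 1,\ -\epsilon)$ |
| $\mathbf 1^\top x$ | $(1,\ 1,\ \epsilon)$ |

In particular, the threshold in case (ii) tends to zero as $s\to2$.

**Remark 4.** Here the failure can be repaired cheaply by leaving the closed form. If the omitted constraint is violated, it is tight at the true projection. In the coordinates $A_Bx$, that projection is a continuous quadratic knapsack problem, which is solvable in linear time [3].

### 6.2 Structured $\ell_1$ regularization on graphs

For the penalty $\|Ax\|_1$, the closed form in [4, Section 4.2] assumes independent rows. The analogue of omitting a row $j$ is to replace $|a_j^\top z|$ by $s_ja_j^\top z$, with $s_j=\pm1$. A basis together with such signs is a *signed basis*. Its proximal step in the metric $P_B$ is
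$$
a_i^\top x^B=\mathtt{soft}(a_i^\top x-\gamma_iy_i,\ \gamma_i)\quad(i\in B),\qquad c+\sum_{j\notin B}s_ja_j=\sum_{i\in B}y_ia_i. \tag{7}
$$
Call it *exact* if $s_ja_j^\top x^B\ge0$ for all $j\notin B$. The modified penalty is then a minorant of $\|Az\|_1$ that is tight at $x^B$, so $x^B$ is the true proximal step.

Let $Ax$ list the differences of $x$ along the edges of a connected simple graph. We work on $\mathbf 1^\perp$, where the bases are the spanning trees. Forests have also been used to precondition iterative solvers for this penalty [11, 14], whereas we ask for an exact step.

**Theorem 6.** *(i) For every $x$ and $c$, some signed basis is exact for all sufficiently small $\gamma$.*

*(ii) An exact signed basis exists at every $(x,c,\gamma)$ if and only if the graph is a tree.*

*(iii) Suppose that the graph has a chordless $4$-cycle, as a two-dimensional pixel grid does. For any $0<\underline\gamma\le\bar\gamma$ there are $x$ and $c$ at which no signed basis is exact for any $\gamma\in[\underline\gamma,\bar\gamma]^m$.*

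*Proof.* For (i), let $I=\{i:a_i^\top x=0\}$, and choose $R$, $V$ and a generic $\varepsilon$ as in the proof of Theorem 1. Among the vertices of the arrangement of hyperplanes $a_i^\top v=-\varepsilon_i$, $i\in I$, in $V$, let $q$ minimize
$$
\Big(c+\sum_{j\notin I}\operatorname{sign}(a_j^\top x)a_j\Big)^{\!\top}v+\sum_{i\in I}|a_i^\top v+\varepsilon_i| .
$$
Define $T$, $B$, $d_i$ and $t_i$ as in that proof. Put $s_j=\operatorname{sign}(a_j^\top q+\varepsilon_j)$ for $j\in I\setminus T$, and $s_j=\operatorname{sign}(a_j^\top x)$ for the other omitted rows.

For $i\in T$, the displayed function has slope $1\pm y_i$ at $q$ along $\pm d_i$. By (7), $t_id_i$ is either zero or a descent direction. A descending ray from $q$ along $\pm d_i$ meets no further hyperplane, since the first intersection would be a better vertex. So $s_ja_j^\top(t_id_i)\ge0$ for $j\in I\setminus T$. As $A_Id_i=0$ for $i\in R$, these omitted rows have the required signs at $x^B$. The others do so for small $\gamma$. This proves (i).

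On a tree no row is omitted, so the step is always exact. It remains to construct two counterexamples, which share the following setup.

Let $a_1,\dots,a_L$ be the edges of a chordless cycle, oriented so that their sum is zero. Choose $\bar x$ such that exactly these rows vanish at $\bar x$. Given $\hat x$ and $b\in\{0,\pm\frac12\}^L$, put
$$
x=\hat x+\omega\bar x,\qquad c=\sum_{i\le L}b_ia_i-\sum_{i>L}\operatorname{sign}(a_i^\top\bar x)a_i .
$$
For bounded weights, (7) bounds $\|x^B-x\|$ independently of $\omega$. Take $\omega$ so large that each row $i>L$ has the same sign at $\bar x$, at $x$ and at every $x^B$.

Write $\hat z_i=a_i^\top\hat x$ and $z_i=a_i^\top x^B$ for $i\le L$, so that $\sum z_i=0$. The function $\phi(v)=c^\top v+\|Av\|_1$ is nonnegative, and $\phi(x)=\sum_{i\le L}(b_i\hat z_i+|\hat z_i|)$. An exact signed basis therefore satisfies $\frac12\|x^B-x\|_{P_B}^2\le\phi(x)$.

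Its multipliers lie in $\frac12\mathbb Z$, because every edge is a signed sum of tree edges. For a tree edge $i>L$, the change $a_i^\top(x^B-x)$ thus lies in $\frac{\gamma_i}2\mathbb Z$. If $\gamma_i>8\phi(x)$ for all $i>L$, all these changes vanish. The optimality condition for (7) then reduces to a linear relation among $a_1,\dots,a_L$, whose coefficients must all equal one number $t$. For edges of the cycle this means
$$
z_i=\mathtt{soft}\big(\hat z_i+\gamma_i(t-b_i),\gamma_i\big)\ \ (i\in B),\qquad t=b_j+s_j,\ \ s_jz_j\ge0\ \ (j\notin B). \tag{8}
$$
At least one edge of the cycle is omitted.

For (ii), use a shortest cycle, with $\hat z=(1,-1,0,\dots,0)$ and $b=\hat z/2$. Then $\phi(x)=3$. Let $\gamma_1=\gamma_2=1/4$, and let all other weights be $25$. By the symmetry of (8) we may assume $t>0$. Then $t\in\{\frac12,1,\frac32\}$, and the omitted cycle edges have $z_j\ge0$. The edges that are kept satisfy
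$$
z_1=\tfrac58+\tfrac t4,\qquad z_2=-\tfrac58+\tfrac t4,\qquad z_i=25(t-1)_+\quad(i\ge3).
$$
If $t=\frac12$, only edge $2$ is omitted from the cycle. If $t=1$, edges $1$ and $2$ are both kept. If $t=\frac32$, only edge $1$ is omitted. In each case $\sum z_i>0$, a contradiction.

For (iii), take $b=0$, and let $\hat x$ have the values $0,2\epsilon,\epsilon,3\epsilon$ around the $4$-cycle, up to a constant, where $0<64\epsilon<\underline\gamma$. Then $\phi(x)=8\epsilon$ and $t=\pm1$. By (8), $tz_i=(t\hat z_i)_+$ on the kept edges and $tz_j\ge0$ on the omitted ones. Hence $z=0$, and both edges with $t\hat z_i>0$ are omitted.

The tree must then join two distinct vertices of the cycle by a path of edges outside the cycle. The difference between these two vertices is nonzero at $x$ and is unchanged by the step. This contradicts $z=0$. ∎

## 7 Conclusions

We have determined when discarding constraints turns a preconditioned projection into a clipping formula. Allowing all diagonal scalings, this is possible for short steps on every polyhedron, for uniformly short steps exactly on simple polyhedra, and for all steps exactly on products of simplices and half-lines. Outside the last class, an implementation must restrict its steps or check the omitted constraints, and the search for another working matrix can fail and is NP-hard in general.

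Two questions are left open.

- Can a basis as in Theorem 1 be found in polynomial time? At a vertex, such a basis gives an improving edge or certifies optimality, so the task is at least as hard as linear programming [10, 12].
- Which descriptions admit exact working matrices when the algorithm may choose bounded weights? Corollary 1 settles this for totally unimodular descriptions of $0/1$-polytopes.
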